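# The Spectral Radius of a Prior Network Determines the Sample Size for Estimating Conditional Dependence in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathway databases supply an approximate graph for many biological networks. We ask how many observations are still needed once such a graph is given. Let $H$ be any graph on $p$ vertices, with spectral radius $\lambda(H)$. We assume that the precision matrix has eigenvalues in a fixed interval $[1/M,M]$ and that every true edge omitted by $H$ has magnitude at least a fixed $\theta$. Edges of $H$ may be false or arbitrarily weak.

The result has two parts, both for fixed $\epsilon>0$ and large $p$. First, $(1+\lambda(H))p^{\epsilon}$ observations suffice to recover all omitted edges and to estimate any partial correlation, with any conditioning set, to fixed accuracy. Second, for every $H$, some partial correlation cannot be estimated from $\lambda(H)p^{-\epsilon}$ observations, provided that $\theta$ and the accuracy are below a constant depending on $M$ and $\epsilon$. The spectral radius thus gives the sample size exponent of every prior network. For edge selection alone, with a prior of bounded degeneracy, the sample size is in the same sense the square root of the second largest degree.

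## 1. Introduction

Omics studies measure many more molecules than subjects, and most associations between molecules are weak. It is therefore common to start from a network assembled from a database and to use the data to correct it. The practical question is how many subjects this requires, and how the number depends on the network supplied.

Many methods use such a prior graph. Mukherjee and Speed [15] encode it in a prior distribution, and Ma et al [13] use it to modify a lasso procedure. Zhou et al [21] extend the criterion of Foygel and Drton [8] by penalizing the distance to the prior graph, and they search by adding and then removing edges. Their consistency theorem requires a decomposable true graph and $p=O(n^\kappa)$ with $\kappa<1$. It does not say how much a particular prior is worth. Arena et al [2] assign an effective sample size to Wishart-type prior distributions, which is a different question.

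The available sample size guarantees are mostly stated through the maximum degree $\Delta$. Without a prior graph, Ren et al [18] show that the minimax error for one precision entry is of order $\max(n^{-1/2},\Delta\log p/n)$. This holds for well-conditioned models with $3\le\Delta\le c_0n/\log p$ and $p\ge\Delta^\nu$, $\nu>2$; see also Misra et al [14] for graph recovery. With a given graph, one can condition on a neighborhood (Verzelen and Villers [20]) or on a separator (Drton and Perlman [7]). The sample must then be larger than the conditioning set. Anandkumar et al [1] use small local separators under walk summability.

The closest results with fewer observations concern the residual variance in one regression with $d$ covariates. About $\sqrt d$ observations suffice if the covariance of the covariates is known (Dicker [6]). If it is unknown and well conditioned, the exponent of $d$ tends to one as the accuracy improves (Kong and Valiant [11]). These situations correspond roughly to a star and to a complete graph.

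In this paper we determine the exponent for every prior graph. We assume bounded eigenvalues, and that the edges omitted by the prior are bounded away from zero. The sample size for estimating partial correlations is then the spectral radius of the prior graph, up to a factor $p^{\pm\epsilon}$. The lower bound holds when the accuracy and the edge threshold are sufficiently small constants. No decomposability, incoherence or separation condition is imposed, and the number of errors in the prior is unrestricted. For priors of bounded degeneracy the spectral radius is of order $\sqrt\Delta$, so the network can be corrected from far fewer observations than a hub has neighbors.

Section 2 describes the model and explains why the spectral radius appears. Section 3 outlines the estimator, and Section 4 states the theorems. Section 5 applies them to some prior networks, and Section 6 concludes. The proofs are in Appendices A–C.

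## 2. Gaussian Graphical Model and Prior Graph

### 2.1. Partial correlations and edge selection

We observe $n$ independent copies of $X\sim N(0,\Sigma)$, indexed by $V=\{1,\dots,p\}$. The precision matrix is $\Omega=(\omega_{ij})=\Sigma^{-1}$. For $T\subseteq V\setminus\{i,j\}$, let $\rho_{ij\cdot T}$ be the correlation of $X_i$ and $X_j$ given $X_T$. It is computed from the conditional covariance $(\Omega_{UU})^{-1}$, where $U=V\setminus T$.

The prior graph $H$ on $V$ has adjacency matrix $A_H$, whose largest eigenvalue is $\lambda(H)$. Write $\Delta$ and $d_2$ for the largest and second largest terms of its degree sequence. Its degeneracy $k$ is the least integer such that every subgraph has a vertex of degree at most $k$. We have
$$\sqrt\Delta\le\lambda(H)\le\min\{\Delta,\,2\sqrt{k\Delta}\}.\tag{1}$$
For the last bound, orient the edges with out-degrees at most $k$. The oriented adjacency matrix then has norm at most $\sqrt{k\Delta}$ (compare Hayes [9]).

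An *omitted edge* is a pair $i\ne j$ outside $H$ with $\omega_{ij}\neq0$. Given $\theta>0$, an edge set is a *correct selection* if it contains every pair with $|\omega_{ij}|\ge\theta$ and no pair with $\omega_{ij}=0$.

### 2.2. An interpretation of the spectral radius

Suppose that $d$ leaves satisfy $X_r=\beta_rX_i+e_r$ with independent standard normal errors and $\|\beta\|\le1$. Then $\omega_{ii}=1/\Sigma_{ii}+\|\beta\|^2$. The vector $\beta$ cannot be estimated when $n\ll d$. However, the inner product of two independent unbiased estimates of $\beta$ has variance $O(1/n+d/n^2)$, which is small when $n\gg\sqrt d$.

More generally, a product of noisy estimates along a walk of length $l$ has a pure noise term of variance about $n^{-l}$. Summing over walks gives $\sum_l(A_H/n)^l$, which converges exactly when $n>\lambda(H)$.

This is only motivation. An edge between two hubs cannot be estimated by regression at all, and its estimation error is correlated with other errors through the unknown $\Omega$. The next section deals with both difficulties.

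## 3. Incorporation of the Prior Graph into Estimation

### 3.1. Unbiased elimination

Let $K=(\Sigma_{UU})^{-1}$ be the precision matrix of the variables in $U$, and split $U=I\cup J$. The precision matrix of $X_J$ is
$$K'=K_{JJ}-R,\qquad R=K_{JI}K_{II}^{-1}K_{IJ}.\tag{2}$$
We estimate the three factors of $R$ from separate blocks of data, essentially without bias, and then repeat on $J$. Ordinary elimination would join almost all pairs in $J$. We declare a pair to be a new unknown only when its entry of $R$ is estimated less accurately than a sample covariance would be.

Products of independent estimates are used by Kong and Valiant [11]. Unbiased elimination is used, for known Laplacian matrices, by Kyng and Sachdeva [12].

### 3.2. Construction of the estimator

The algorithm keeps an estimate of $\Omega_{UU}-K$ and weights $w_{uv}\in[0,1]$. Pairs of weight one are the current unknowns. Initially $U=V$ and $w=\mathrm{Id}+A_H$. One round has five steps, specified in Appendix A.3.

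*Step 1 (Vertex screening):* Let $I$ consist of the vertices whose rows have small total weight and small estimated noise.

*Step 2 (Edge enrichment):* Find the omitted edges at these vertices by best subset regression.

*Step 3 (Row estimation):* Solve $K\Sigma_{UU}=\mathrm{Id}$ for the unknown entries in the rows of $I$.

*Step 4 (Block inversion):* Estimate $K_{II}^{-1}$ from independent estimates of $K_{II}$.

*Step 5 (Elimination):* Estimate $R$, and raise each weight in proportion to the estimated variance of the product noise in that entry.

*Remarks.* (i) Each round multiplies $|U|$ by a negative power of $p$, so the number of rounds is bounded. (ii) The algorithm uses $H$ and the constants of Theorem 1. For fixed constants it takes polynomially many arithmetic operations. The constants in its analysis are large, and we do not propose it as a practical method.

## 4. Optimal Sample Size

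Let $\mathcal P(H,M,\theta)$ be the set of precision matrices satisfying the following assumptions.

**Assumption 1.** The eigenvalues of $\Omega$ lie in $[1/M,M]$.

**Assumption 2.** Every omitted edge satisfies $|\omega_{ij}|\ge\theta$.

These imply that each vertex meets at most $s=M^2/\theta^2$ omitted edges. Nothing further is assumed about the entries on $H$. Assumption 1 forces most edges at a large hub to be weak. Such edges cannot be located one by one, but together they can create or cancel a strong association.

**Theorem 1.** *Fix $M>1$, $\theta,\gamma>0$ and $\epsilon\in(0,1]$. For all sufficiently large $p$, every graph $H$ on $p$ vertices and every $n\ge(1+\lambda(H))p^\epsilon$, there are estimators with the following properties. Each holds with probability at least $1-1/p$, for every $\Omega\in\mathcal P(H,M,\theta)$.*

*(i) $\max_{i,j}|\hat\omega_{ij}-\omega_{ij}|\le\gamma$.*

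*(ii) For any given $(i,j,T)$, $|\hat\rho_{ij\cdot T}-\rho_{ij\cdot T}|\le\gamma$.*

Taking $\gamma=\theta/3$ and thresholding at $\theta/2$ gives a correct selection. In particular, it finds exactly the omitted edges.

**Theorem 2.** *Fix $M>1$ and $\epsilon\in(0,1]$. There is $\theta_0>0$ such that the following holds for all sufficiently large $p$. For every graph $H$ on $p$ vertices, every $\theta\le\theta_0$ and every $1\le n\le\lambda(H)p^{-\epsilon}$, there is a triple $(i,j,T)$ with*
$$\inf_{\hat\rho}\ \sup_{\Omega\in\mathcal P(H,M,\theta)}P\big(|\hat\rho-\rho_{ij\cdot T}|>\theta_0\big)\ge\tfrac13 .$$

Let $n^*(H,M,\theta)$ be the least $n\geq1$ at which each partial correlation can be estimated within $\theta$, with worst-case failure probability below $1/3$. Theorems 1 and 2 give, for every $M>1$,
$$\lim_{\theta\downarrow0}\ \limsup_{p\to\infty}\ \max_{H}\left|\frac{\log n^*(H,M,\theta)-\log(1+\lambda(H))}{\log p}\right|=0 .\tag{3}$$

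Edge selection can be easier, because it does not involve the diagonal of $\Omega$ or arbitrary conditioning sets.

**Theorem 3.** *Fix $M>1$, and let $H$ have degeneracy $k$.*

*(i) For fixed $\theta>0$, $\epsilon\in(0,1]$ and all sufficiently large $p$, a sample of size $n\ge(1+\sqrt{kd_2})p^\epsilon$ gives a correct selection with probability at least $1-1/p$, uniformly over $\mathcal P(H,M,\theta)$.*

*(ii) There are $\theta_1=\theta_1(M)>0$ and an absolute constant $c>0$ such that, if $\theta\le\theta_1$ and $1\le n\le c\sqrt{d_2}$, every selection rule fails with probability at least $1/3$ for some $\Omega\in\mathcal P(H,M,\theta)$.*

The two bounds have the same exponent whenever $k=p^{o(1)}$.

## 5. Examples of Prior Networks

In this section the assumptions and the factors $p^{\pm\epsilon}$ are those of Section 4.

*Sparse networks with hubs.* Planar graphs have bounded degeneracy. So do networks grown by attaching each new vertex to boundedly many old ones. By (1), their sample size is $\sqrt\Delta$ for partial correlations, and by Theorem 3 it is $\sqrt{d_2}$ for selection. The treewidth and the number of hubs play no role.

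*Pathway priors.* Join two metabolites when they share a pathway, as Zhou et al [21] do for their densest prior. If the largest pathway has $g$ members and each metabolite lies in boundedly many pathways, then $\lambda(H)=O(g)$ and $\lambda(H)\ge g-1$. Adding boundedly many cofactors of degree at most $\Delta$ raises $\lambda(H)$ by $O(\sqrt\Delta)$.

*Doubtful edges.* Adding a graph $H'$ of doubtful edges to the prior raises the spectral radius by at most $\lambda(H')$. This leaves the exponent unchanged as long as $\lambda(H')=O(\lambda(H))$.

## 6. Conclusion

For well-conditioned models whose omitted edges are strong, the spectral radius of the prior network determines the sample size exponent for estimating partial correlations. The same sample size is enough to correct the network.

Three questions remain open here. The factors $p^{\pm\epsilon}$ conceal the dependence on $\log p$, $M$ and $\theta$. For priors of large degeneracy, we determine the sample size for selection only within a further factor $\sqrt k$. Finally, weak edges outside the prior graph are not covered.

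## Supplementary Materials

Notation introduced in an appendix is local to it. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. We use three standard results.

* **Gaussian matrices** [5]. For $d\le m$, the singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt d+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$.
* **Hypercontractivity** [10]. A polynomial $f$ of degree $D$ in Gaussian variables satisfies $Ef^4\le9^D(Ef^2)^2$.
* **Matrix Rosenthal inequality** [19]. Let $S_v$ be independent centered matrices of size at most $p\times p$, and let $\nu=\max(\|\sum ES_vS_v^T\|,\|\sum ES_v^TS_v\|)$. Then $E\|\sum S_v\|\le C\sqrt{\nu\log p}+C\log p\,(E\max_v\|S_v\|^2)^{1/2}$.

## Appendix A. Proofs of Theorem 1 and Theorem 3(i)

Put
$$\delta=p^{-\epsilon/4},\qquad m=\lceil(1+\lambda(H))\delta^{-2}\rceil,\qquad l_0=\lceil\log^2p\rceil .$$
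Divide the sample into at least $p^{\epsilon/2}/3$ blocks of size $m$. Only $(\log p)^C$ blocks will be used. The letter $S$ denotes the sample second-moment matrix of an unused block. A *copy* is an independent copy built from unused blocks.

Constants $C$ may depend on $M,\theta,\gamma,\epsilon$ and on the round. The number of rounds will be bounded in terms of $\epsilon$, and $p$ is taken large. Every data-dependent choice uses blocks that are then discarded, and we condition on those blocks. There are boundedly many such stages, each failing with probability at most $p^{-3}$.

### A.1. Norms of random matrices

For a random matrix $X$ define
$$|X|_v^2=\sup_{\|A\|_F=1}E\langle X,A\rangle^2,\qquad |X|_r^2=\|EXX^T\|,\qquad |X|_c=|X^T|_r,$$
$$|X|_o^2=\sup\{E\operatorname{tr}(X^TAXB):A,B\succeq0,\ \|A\|_F=\|B\|_F=1\}.$$
The last is the norm of Pisier's operator Hilbert space [17]. Each of the four is a supremum of $L_2$ norms of linear images of $X$. Each satisfies the triangle inequality and does not increase on passing to a submatrix. For fixed $X$, the $r$, $c$ and $o$ norms are at most $\|X\|$.

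For independent $X$ and $Y$,
$$|XY|_*\le|X|_*|Y|_*\quad(*=r,c,o),\qquad |XY|_v\le\min\{|X|_v|Y|_c,\ |X|_r|Y|_v\}.\tag{4}$$
For the $o$ norm, write the defining trace as $\langle EX^TAX,EYBY^T\rangle$. The two factors have Frobenius norms at most $|X|_o^2$ and $|Y|_o^2$. The other cases follow by conditioning on one factor. Also,
$$|X|_o^2\le|X|_r|X|_c,\qquad EX_{uv}^2\le|X|_o^2,\qquad E\|X\|_F^2\le|U|\,|X|_o^2,\tag{5}$$
the last for $U\times U$ matrices. The first is Cauchy–Schwarz applied to $E\langle AX,XB\rangle$. The others are particular choices of $A$ and $B$.

Let $X$ be centered. If entries in different rows are uncorrelated, then $|X|_r^2$ is the largest expected squared row norm. If all entries are uncorrelated, with matrix of variances $\tau$, then $|X|_o^2=\|\tau\|$.

Write $X\lhd Y$ if $E\langle X,A\rangle^2\le C\,E\langle Y,A\rangle^2$ for all fixed $A$. Then each norm of $X$ is at most $C$ times that of $Y$. The relation is preserved by fixed linear maps and by multiplication with an independent matrix. If $X_1,X_2\lhd Y$, then $X_1+X_2\lhd Y$. If $Y_1,Y_2$ are independent and one is centered, then $Y_1,Y_2\lhd Y_1+Y_2$.

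Call $X$ *light* if it is centered and $|X|_v^2\le C/m$. For example, $S-\Sigma$ is light. For weights $w_{uv}\in[0,1]$, let $G_w$ have independent $N(0,w_{uv}/m)$ entries. A light matrix remains light when a fixed set of entries is set to zero. Moreover,
$$X\text{ light and supported on }\{w=1\}\quad\Longrightarrow\quad X\lhd G_w.\tag{6}$$

### A.2. Approximation by statistics

It is convenient to analyze exactly unbiased matrices that statistics approximate closely. Let $X$ be a function of at most $(\log p)^C$ blocks and of auxiliary Gaussian variables. The function may depend on $\Omega$. Call $X$ *accessible* if $E\|X\|_F^2\le p^C$ and, for every fixed $a$ and large $p$, it is within $p^{-a}$ in $L_2$ of each of the following:

(a) a statistic of the same inputs;

(b) a polynomial in the same inputs, of degree at most $C_a$.

Sums, products of independent factors, and known linear maps of norm at most $p^C$ preserve accessibility.

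**Lemma 1.** *From $l_0$ copies of an accessible $X$ one can compute $\bar X$ and $\hat\tau$ such that, with probability at least $1-p^{-3}$, for all $u,v$,*
$$|\bar X_{uv}-EX_{uv}|\le3\operatorname{sd}(X_{uv})+p^{-5},\qquad EX_{uv}^2\le\hat\tau_{uv}\le C\,EX_{uv}^2+p^{-5}.$$

*Proof.* Use (a) and (b) with $a=10$, and let $x$ be an entry of the statistic. For $\bar X_{uv}$ take the median of the copies of $x$, and apply the inequalities of Chebyshev and Hoeffding.

Put $\tau=EX_{uv}^2$. If $\tau\ge p^{-6}$, apply hypercontractivity and the Paley–Zygmund inequality to the polynomial. This gives $P(x^2\ge\tau/4)\ge2\alpha$, with $\alpha=9^{-C_{10}}/12$. In all cases, Markov's inequality gives $P(x^2>4(\tau+p^{-20})/\alpha)\le\alpha/2$. Let $q$ be the empirical upper $\alpha$-quantile of $x^2$, and set $\hat\tau_{uv}=4q+p^{-6}$. Hoeffding's inequality and a union bound finish the proof. ∎

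**Lemma 2.** *Let $\hat K_l$ be copies of an accessible matrix $\hat K$ whose mean $K$ is symmetric with spectrum in $[1/M,M]$. Let $\pi$ keep a known set of entries and set the others to zero. Suppose that*
$$E\|\pi(N(\hat K-K))\|_F^2\le C\delta\|N\|_F^2$$
*for every fixed $N$ in the range of $\pi$. For a known $D$ with $\|D\|\le1$, consider*
$$Y_{l+1}=Y_l+M^{-1}\pi(D-Y_l\hat K_l).\tag{7}$$
*Suppose $Y_0=Y+N_0$, where $Y$ is accessible and independent of the $\hat K_l$, and $N_0$ is a fixed, possibly unknown, matrix in the range of $\pi$ with $\|N_0\|_F\le p^C$. Then $Y_{l_0}$ is accessible.*

*Proof.* Write $Y_l=Y+N_l$. Then
$$N_{l+1}=(\mathcal T+\mathcal N_l)N_l+\xi_l,\qquad \xi_l=M^{-1}\pi(D-Y\hat K_l).$$
Here $\mathcal TN=\pi(N(\mathrm{Id}-K/M))$ has norm at most $1-M^{-2}$. The operators $\mathcal N_lN=-M^{-1}\pi(N(\hat K_l-K))$ are independent and have mean-square norm at most $C\sqrt\delta$.

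Each step therefore contracts $L_2$ distances by a factor $1-M^{-2}/2$. Replacing $N_0$ by zero changes the result by at most $p^Ce^{-l_0/(2M^2)}$. Replacing the inputs by their approximating statistics keeps the contraction and changes the result by at most $p^{C-a}$. This proves (a).

With $N_0=0$, expand $N_{l_0}$ into products of $\mathcal T$'s and $\mathcal N_l$'s applied to the $\xi_l$. The terms with at least $j_0$ random operators have total norm at most $p^C\sum_{j\ge j_0}(Cl_0\sqrt\delta)^j$. This is below any prescribed power of $p$ for a suitable constant $j_0$. The remaining terms number at most a power of $\log p$, and each has boundedly many independent accessible factors. Replacing these factors by polynomials proves (b). ∎

### A.3. One round

Let $K=(\Sigma_{UU})^{-1}$, whose spectrum lies in $[1/M,M]$. A *state on $U$* consists of a known symmetric matrix $w\in[0,1]^{U\times U}$ and accessible $U\times U$ matrices $\hat A$ and $W$ with the following properties.

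**(S1)** We have $\|w\|\le C\delta^2m$. The set $F=\{w=1\}$ contains the diagonal and all edges of $H$ within $U$. Outside $F$, $E\hat A=\Omega_{UU}-K$.

**(S2)** $W$ is light, its rows are uncorrelated, and $|W|_o\le C\delta$.

**(S3)** The error $Z=\hat A-E\hat A$ is a sum $Z_0+Z_1+Z_2+Z_3$ of light matrices with
$$Z_0\lhd G_w,\qquad Z_1\lhd W,\qquad Z_2^T\lhd W,\qquad |Z_1|_c^2,\ |Z_2|_r^2,\ |Z_3|_r^2,\ |Z_3|_c^2\le C\delta .$$

The matrix $W$ bounds part of the error and can be simulated. The initial state is $U=V$, $w=\mathrm{Id}+A_H$ and $\hat A=W=0$.

**Proposition 1.** *From a state on $U$ one can construct a partition $U=I\cup J$ with $|J|\le C\delta|U|$, a state on $J$, and accessible unbiased estimates of $K_{IU}$ and of $R$ in (2). The errors of these estimates have $o$ norm at most $C\sqrt\delta$.*

*Proof.* **Step 1.** Apply Lemma 1 to $W$, and put
$$I=\Big\{u:\sum_v(w_{uv}/m+\hat\tau_{uv})\le\delta\Big\}.$$
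By (S1), (S2) and (5), these row sums total at most $C\delta^2|U|$. Hence $|J|\le C\delta|U|$.

For $u\in I$, the set $F_u=\{v:w_{uv}=1\}$ has at most $\delta m$ elements. The quantities $|W_{IU}|_r^2$, $|(G_w)_{IU}|_r^2$ and $|(G_w)_{UI}|_c^2$ are at most $\delta$. Therefore (S3) gives
$$|(Z_h)_{IU}|_r^2\le C\delta,\qquad |(Z_h)_{UI}|_c^2\le C\delta\qquad(h=0,1,2,3).\tag{8}$$

**Step 2.** For $u\in I$ let $O_u=\{v\in U\setminus F_u:\omega_{uv}\ne0\}$. These are omitted edges, so $|O_u|\le s$. Apply Lemma 1 to $\hat A$, and let $\bar a$ be row $u$ of the resulting estimate. By (8), $\bar a$ is within $C\sqrt\delta$ of row $u$ of $E\hat A$ in Euclidean norm. For $O\subseteq U\setminus F_u$ with $|O|\le s$, put
$$q(O)=\min\{x^TS_{UU}x-2x_u:\ x+\bar a\text{ is supported on }F_u\cup O\}.$$

With $\Sigma$ in place of $S$, the objective is $(x-K_u)^T\Sigma_{UU}(x-K_u)-K_{uu}$, where $K_u$ is row $u$ of $K$. Outside $F_u$, the vector $K_u+\bar a$ is within $C\sqrt\delta$ of row $u$ of $\Omega_{UU}$. The minimum is thus $-K_{uu}+o(1)$ if $O\supseteq O_u$, and at least $-K_{uu}+\theta^2/M-o(1)$ otherwise.

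Each feasible set lies in a subspace of dimension at most $\delta m+s+1$ and contains a point of bounded norm. The Gaussian matrix bound with $x=\log p$ shows that the quadratic forms of $S$ and $\Sigma$ agree within a factor $1+o(1)$ on all these subspaces simultaneously. The minimizers are therefore bounded, and the minima differ by $o(1)$. It follows that $O_u$ is the smallest set $O$ with $q(O)\le\min q+\theta^2/(2M)$.

Set $w_{uv}=w_{vu}=1$ for $v\in O_u$, and update $F$. The added graph has degree at most $s$, so (S1)–(S3) and the bounds of Step 1 persist with larger constants. Now
$$K_{uv}=-E\hat A_{uv}\qquad(u\in I,\ (u,v)\notin F).\tag{9}$$

**Step 3.** Write $\Sigma$ and $S_l$ for their restrictions to $U\times U$. Let $\pi$ keep the entries of $F\cap(I\times U)$, and let $D=\mathrm{Id}_{IU}=K_{IU}\Sigma$. Run (7) with $\hat K_l=S_l$, starting from $L_0=K_{IU}-Z_{IU}$.

By (9), $L_0$ differs from $-\hat A_{IU}$ by a fixed matrix in the range of $\pi$. The variance condition of Lemma 2 holds because $|F_u|\le C\delta m$ and $S-\Sigma$ is light. Hence $L=L_{l_0}$ is accessible.

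Write $L_l=K_{IU}-Z_{IU}+N_l$. Then $N_0=0$, each $N_l$ is centered and supported on $F$, and
$$N_{l+1}=\pi\big(N_l(\mathrm{Id}-\Sigma/M)\big)+M^{-1}\pi\big(Z_{IU}\Sigma-L_l(S_l-\Sigma)\big).$$
The support of $N_l$ gives $|N_l|_r^2\le C\delta m|N_l|_v^2$. Using (4) and (8),
$$|N_{l+1}|_v\le(1-M^{-2})|N_l|_v+\frac{C(1+|N_l|_r)}{\sqrt m}\le(1-M^{-2}+C\sqrt\delta)|N_l|_v+\frac C{\sqrt m}.$$
Thus $N=N_{l_0}$ is light, and (6) gives
$$L=K_{IU}-Z_{IU}+N,\qquad N\lhd(G_w)_{IU}.\tag{10}$$
By (S1)–(S3) and (5), $|L-K_{IU}|_o^2\le C\delta$. If $J$ is empty, the proof ends here.

**Step 4.** Call a matrix *small* if it is light and its $r$ and $c$ norms are at most $C\sqrt\delta$. By (8) and (10), $L_{II}-K_{II}$ is small.

Run (7) with copies $\hat K_l$ of $L_{II}$, with $\pi$ the identity map and $D=\mathrm{Id}$, starting from $B_0=K_{II}^{-1}$. Lemma 2 applies. The errors $E_l=B_l-K_{II}^{-1}$ satisfy
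$$E_{l+1}=E_l(\mathrm{Id}-K_{II}/M)-M^{-1}B_l(\hat K_l-K_{II}).$$
Apply (4), first for the $r$ and $c$ norms and then for the $v$ norm. This shows that the $E_l$ are small, uniformly in $l$. Put $B=(B_{l_0}+B_{l_0}^T)/2$. It is accessible, and $B-K_{II}^{-1}$ is small.

**Step 5.** Let $Q=L_{IJ}$, let $P$ be a copy of $Q^T$, and take $P,B,Q$ independent. Then $\hat R=PBQ$ is accessible and unbiased, and $|\hat R-R|_o\le C\sqrt\delta$ by (4).

Split $Q=Q_1+Q_2$, where
$$Q_1=(N-Z_0-Z_2)_{IJ},\qquad Q_2=K_{IJ}-(Z_1+Z_3)_{IJ},$$
and split $P=P_1+P_2$ correspondingly. Let $Y=(W+G_w)_{JI}$, with independent summands, and let $Y'$ be a copy of $Y$. The matrix $Y$ is accessible and light, has uncorrelated rows, and satisfies $|Y|_o\le C\delta$. By (S3), (8) and (10),
$$P_1\lhd Y,\qquad Q_1\lhd Y'^T,\qquad |P_1|_c^2\le C\delta,\qquad Q_2-K_{IJ}\text{ is small}.$$

We treat the four terms of
$$\hat R-R=P_1BQ_1+P_1BQ_2+P_2BQ_1+(P_2BQ_2-R).\tag{11}$$
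By (4), the fourth term is small. The second is light and has $c$ norm at most $C\sqrt\delta$. The third has the law of the transpose of the second.

The first term satisfies $P_1BQ_1\lhd\Xi$, where $\Xi=YBY'^T$ with independent factors. Since $Y$ and $Y'$ have uncorrelated rows, *all entries of $\Xi$ are uncorrelated*. Their variance matrix $\tau$ therefore satisfies $\|\tau\|=|\Xi|_o^2\le C\delta^4$.

Obtain a new $\hat\tau$ by applying Lemma 1 to $\Xi$, and define, entrywise,
$$w'=\min\{1,\ w_{JJ}+m(\hat\tau+\hat\tau^T)\}.$$
Then $\|w'\|\le C\delta^2m$. Let $\pi'$ set to zero the entries in $F'=\{w'=1\}$. Outside $F'$ we have $\tau\le w'/m$, so $\pi'\Xi\lhd G_{w'}$. Using independent ingredients, define
$$\hat A'=\hat A_{JJ}+\pi'\hat R,\qquad W'=W_{JJ}+G_{w'}+\pi'\big(YB(Q+Y'^T)\big).$$
Both are accessible, and (S1) follows from (2).

For (S2), note that $W'$ is centered and has uncorrelated rows. Since $Q+Y'^T\lhd Q_2+Y'^T$, it remains to bound the $v$ and $o$ norms of $\pi'\Xi$ and $\pi'(YBQ_2)$. The first is $\lhd G_{w'}$. By (4), $YBQ_2$ is light with $o$ norm at most $C\delta$. By (6), its part on $F'$ is $\lhd G_{w'}$. Subtracting that part gives the required bounds for $\pi'(YBQ_2)$.

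For (S3), observe that $Q_2=Q-Q_1\lhd Q+Y'^T$. Hence $\pi'(P_1BQ_2)\lhd W'$. The part of $P_1BQ_2$ on $F'$ is $\lhd G_{w'}$ by (6), so $P_1BQ_2\lhd W'$.

Add the second, third and fourth terms of (11) to $(Z_1)_{JJ}$, $(Z_2)_{JJ}$ and $(Z_3)_{JJ}$, respectively. What remains of the error of $\hat A'$ consists of $(Z_0)_{JJ}$, of $\pi'(P_1BQ_1)$, and of light matrices supported on $F'$. Each of these is $\lhd G_{w'}$, which proves (S3). ∎

### A.4. Proof of Theorem 1

For large $p$, each round gives $|J|\le p^{-\epsilon/8}|U|$. There are thus at most $8/\epsilon+1$ rounds. In each round,
$$K=\begin{pmatrix}K_{II}&K_{IJ}\\K_{JI}&R\end{pmatrix}+\begin{pmatrix}0&0\\0&K'\end{pmatrix}.$$
Summing the estimates of the first matrix over all rounds gives an accessible $\hat\Omega$ with
$$E\hat\Omega=\Omega,\qquad|\hat\Omega-\Omega|_o^2\le C\delta.\tag{12}$$
Part (i) follows from (5) and Lemma 1.

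For (ii), put $U=V\setminus T$. With copies $\hat\Omega^{(h)}$, form
$$M^{-1}\sum_{l=0}^{l_1}\ \prod_{h=1}^{l}\big(\mathrm{Id}-\hat\Omega^{(h)}_{UU}/M\big).$$
Its mean is within $M(1-M^{-2})^{l_1+1}$ of $(\Omega_{UU})^{-1}$ in operator norm. For constant $l_1$, its centered part has $o$ norm at most $C\sqrt\delta$, by (4). Lemma 1 therefore estimates the conditional covariance entrywise to any fixed accuracy. The conditional variances lie in $[1/M,M]$, so the same holds for $\rho_{ij\cdot T}$. ∎

### A.5. Proof of Theorem 3(i)

Let $h$ have maximum degree in $H$, and put $U=V\setminus\{h\}$. Regress $X_U$ on $X_h$ in one half of the sample. Expressing the residuals in an orthonormal basis of the residual space gives $\lfloor n/2\rfloor-1$ independent observations with precision $\Omega_{UU}$.

By (1), $\lambda(H-h)\le2\sqrt{kd_2}$. The preceding proof, with $\epsilon/2$ in place of $\epsilon$, thus gives (12) for $\Omega_{UU}$ and a correct selection within $U$. For each $j\in U$ it also gives a set $N_j\subseteq U$ of size at most $d_2+s+1$ that contains the support of row $j$ of $\Omega_{UU}$.

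Let $\beta=\Sigma_{Uh}/\Sigma_{hh}$. The identity $(\Omega\Sigma)_{jh}=0$ gives $\omega_{jh}=-\Omega_{jN_j}\beta_{N_j}$. From the other half of the sample, obtain $l_0$ independent least squares estimates $\hat\beta$, each based on $m'\ge(1+\sqrt{kd_2})p^{\epsilon/2}$ observations. They are unbiased, with covariance at most $(C/m')\mathrm{Id}$. Hence
$$|(\hat\beta-\beta)_{N_j}|_o^2\le C\sqrt{|N_j|}/m'=o(1).$$
By (4) and (12), $-\hat\Omega_{jN_j}\hat\beta_{N_j}$ is unbiased for $\omega_{jh}$ and has variance $o(1)$. Take the median of $l_0$ copies, using the approximating statistics, and threshold it at $\theta/2$. ∎

## Appendix B. Lower Bounds from One or Two Hubs

The following is a standard mixture calculation.

**Lemma 3.** *Let $K,\Gamma,D$ be $2\times2$ matrices, with $K,\Gamma$ symmetric with spectrum in $[1/2,2]$, and $\|D\|\le1$. Let $x\sim N(0,K^{-1})$. Under $P_\xi$, let $Z_1,\dots,Z_d$ be independent given $x$, with $Z_r\sim N(-\xi_r\Gamma^{-1}Dx,\Gamma^{-1})$. Take $\xi$ uniform on $\{\pm d^{-1/2}\}^d$. There is an absolute $c_1>0$ such that, for $n\le c_1\sqrt d$, the total variation distance between $P_0^{\otimes n}$ and $E_\xi P_\xi^{\otimes n}$ is at most $1/4$.*

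*Proof.* Condition on the $n$ values of $x$, and put $q=\sum_lx_l^TD^T\Gamma^{-1}Dx_l$. The conditional chi-square divergence is
$$E_{\xi,\xi'}e^{q\langle\xi,\xi'\rangle}-1\le e^{q^2/(2d)}-1.$$
Since $Eq\le8n$, we have $q\le80n$ with probability at least $0.9$. Now take $c_1$ small. ∎

For $\|\xi\|=1$, the precision matrix under $P_\xi$ has diagonal blocks $K+D^T\Gamma^{-1}D$ and $\Gamma$. Its block between $Z_r$ and $x$ is $\xi_rD$. Below, $x=(X_i,X_j)$, $Z_r=(X_{a_r},X_{b_r})$, and all other variables are independent standard normals. We write $\Gamma_t=\begin{pmatrix}1&t\\t&1\end{pmatrix}$, with $t=t(M)>0$ small enough for Assumption 1.

*Proof of Theorem 3(ii).* Let $i,j$ have degree at least $d_2$, and put $d=\lfloor(d_2-1)/2\rfloor$. Choose neighbors $a_1,\dots,a_d$ of $i$ and $b_1,\dots,b_d$ of $j$, all distinct and outside $\{i,j\}$. Take $K=\mathrm{Id}$, $\Gamma=\Gamma_t$ and $D=t\,\mathrm{Id}$.

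Then $\omega_{ij}=0$ under $P_0$, while $\omega_{ij}=-t^3/(1-t^2)$ under each $P_\xi$. All these models belong to $\mathcal P(H,M,t^3)$. By Lemma 3, any rule misclassifies the pair $ij$ with probability at least $3/8$ under one of them. ∎

*Proof of Theorem 2 when $\Delta\ge C_1n^2$,* for a large absolute constant $C_1$. Let $i$ have degree $\Delta$, and choose any $j\ne i$. Choose $2d$ other neighbors $a_r,b_r$ of $i$, where $d=\lfloor(\Delta-1)/2\rfloor$. Take $K=\Gamma_t$, $\Gamma=\mathrm{Id}$ and $D=\operatorname{diag}(t,0)$.

These models belong to $\mathcal P(H,M,t)$. The partial correlation of $i$ and $j$ given all other variables is $-t$ under $P_0$ and $-t/\sqrt{1+t^2}$ under $P_\xi$. Lemma 3 proves the claim whenever $\theta_0$ is less than half of this difference. ∎

## Appendix C. Proof of Theorem 2 for the Remaining Graphs

Assume now that $\Delta<C_1n^2$ and $n\le\lambda(H)p^{-\epsilon}$. By (1), $n\ge p^\epsilon/C_1$. Constants in this appendix depend only on $\epsilon$, unless stated otherwise. Put $\ell=\lceil8/\epsilon\rceil$ and $r_0=3\ell+3$.

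We place a chain of random bipartite matrices inside $H$. A partial correlation will reveal the sign of an entry of their product, while the data will carry almost no information about that sign.

### C.1. Subgraphs of the prior

**Lemma 4.** *For large $p$, $H$ contains $r_0$ vertex-disjoint bipartite subgraphs, called pieces, each with $N$ hubs and $L$ leaves. Every leaf has degree exactly $a$, and every hub has degree at most $Cb$, where $b=La/N$. Moreover,*
$$p^\epsilon/C\le a\le n,\qquad b\ge np^{3\epsilon/4},\qquad ab\ge n^2p^{3\epsilon/4}.\tag{13}$$

*Proof.* Let $\mu$ be the maximum of $e(A,B)/\sqrt{|A||B|}$ over disjoint nonempty vertex sets, where $e(A,B)$ counts the edges between them. We first show that $\mu\ge\lambda(H)/(C\log p)$, by a familiar dyadic argument (compare [4]).

Take a nonnegative unit eigenvector $x$ for $\lambda(H)$. Some bipartition has $\sum x_ux_v\ge\lambda(H)/4$ over its crossing edges. Coordinates below $1/p$ contribute at most $\lambda(H)/\sqrt p$. Split the other coordinates on each side into $O(\log p)$ dyadic classes. Two classes $A,B$ contribute at most $4\mu\|x_A\|\|x_B\|$. By Cauchy–Schwarz, the total is at most $C\mu\log p$.

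Let $(A,B)$ attain $\mu$, with $|A|\le|B|$. Put $e=e(A,B)$, $a_0=e/|B|$ and $b_0=e/|A|$. Then
$$a_0b_0=\mu^2,\qquad b_0\ge\mu,\qquad a_0\ge\mu^2/\Delta\ge p^{2\epsilon}/(C\log^2p).$$
By maximality, a fraction $z$ of either side meets at most $\sqrt z\,e$ edges. Delete all edges at vertices whose degree exceeds $16$ times the average on their side. At least $e/2$ edges remain. Consequently, a set $B_1\subseteq B$ of at least $|B|/64$ vertices has remaining degrees at least $a_0/4$.

Set
$$a=\min\{n,\lfloor a_0/(16r_0)\rfloor\},\qquad N=\lceil8a|A|/a_0\rceil\le|A|/r_0,\qquad L=\lfloor|B_1|/r_0\rfloor .$$
Choose $r_0$ disjoint random $N$-subsets of $A$. Each vertex of $B_1$ has on average at least $2a$ neighbors in each subset. By the hypergeometric tail bound, some choice gives at least $a$ neighbors in every case.

Pair these subsets with disjoint $L$-subsets of $B_1$, and trim every leaf to degree $a$. The ratio $b/b_0$ is bounded above and below by positive constants. This gives the bound on hub degrees and (13). ∎

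### C.2. The model

Use $2\ell$ pieces to carry weight matrices $B_r,B_r'\in\mathbb R^{N\times L}$, for $r=1,\dots,\ell$. Let $A_r,A_r'$ be their zero-one patterns, and put $\bar A_r=A_rA_r'^T/(ab)$. Then $\|\bar A_r\|\le C$ and $\mathbf 1^T\bar A_r\mathbf 1=N$.

Let $u=\mathbf 1/\sqrt N$. Under independent random labelings of the hubs, $E\bar A_r=uu^T$. We can therefore fix labelings with
$$u^T\bar A_1\cdots\bar A_\ell u\ge1.\tag{14}$$

Two further pieces connect single vertices to the vector $u$. Since $\lfloor b/2\rfloor\ge p^\epsilon$, there is a rooted tree with $N$ terminal nodes, all at depth $D=\lceil1/\epsilon\rceil$, with at most $b/2$ children per node and $o(N)$ internal nodes.

In each of the two pieces, represent the internal nodes by disjoint stars, with one leaf for each child. These stars can be chosen greedily. Indeed, $o(N)$ hubs and $2N=o(L)$ leaves meet only $o(La)$ edges, so an unused hub with at least $b/2$ unused neighbors always remains.

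Give the star edge from a node $z$ to its child $z'$ the weight $\sqrt{n_{z'}/n_z}$, where $n_z$ counts the terminal nodes at or below $z$. Each star has norm one. The weights along any path from the root to a terminal node multiply to $N^{-1/2}$. Call the centers of the two root stars $i$ and $j$.

Define a matching by pairing:

* the leaf representing each nonterminal child with the center of that child's star;
* the terminal leaves of the first tree with the hubs of $B_1$, and those of the second tree with the hubs of $B_\ell'$;
* equally labeled leaves of $B_r$ and $B_r'$;
* equally labeled hubs of $B_r'$ and $B_{r+1}$.

Let $\mathbf B$ be the symmetric matrix of all the weights in the stars and in the $B_r,B_r'$. Give these variables precision $\mathrm{Id}-t\mathbf B$, where $0<t\le1$ will be fixed below.

There are at most $(\ell+1)L$ matched pairs. For each pair $(v,v')$, use a different vertex $c$ from the remaining $\ell+1$ pieces, and set
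$$X_c=\sqrt t\,(X_v-X_{v'})+e_c,$$
with independent standard normal $e_c$. Let $T$ be the set of these vertices $c$. All unused variables are independent standard normals.

Given $X_T$, the precision matrix is $\mathrm{Id}-t(\mathbf B-\mathbf L)$, where $\mathbf L$ is the Laplacian of the matching. The vertices form consecutive layers, with $i$ and $j$ at layer distance $k_*=4D+4\ell-1$. Hence $((\mathbf B-\mathbf L)^l)_{ij}$ vanishes for $l<k_*$. For $l=k_*$ it equals
$$\Psi=u^TB_1B_1'^T\cdots B_\ell B_\ell'^Tu .$$

For a sign $\sigma$ and a constant $C_0$, consider the event
$$\mathcal G=\{\|B_r\|,\|B_r'\|\le C_0\text{ for all }r,\ \text{ and }\ \sigma\Psi\ge1/2\}.$$
On $\mathcal G$, we have $\|\Omega-\mathrm{Id}\|\le C\sqrt t$, and every omitted edge has magnitude at least $t$. The Neumann series shows that the conditional covariance of $X_i$ and $X_j$ is $t^{k_*}\Psi+O(t^{k_*+1})$. Thus, for a sufficiently small $t=t(M,\epsilon,C_0)$,
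$$\Omega\in\mathcal P(H,M,t),\qquad\sigma\rho_{ij\cdot T}\ge t^{k_*}/8\qquad\text{on }\mathcal G.\tag{15}$$

It remains to find a prior distribution on $\mathcal G$ under which $\sigma$ cannot be guessed. We need only consider the data on the $2\ell$ random pieces, since all other data can be simulated from them.

### C.3. An auxiliary joint distribution

Define a distribution $\Pi$ as follows. Take $\sigma$ uniform on $\{\pm1\}$ and $s_1,\dots,s_{\ell-1}$ uniform on $\{\pm1\}^N$, independently. Set $s_0=\mathbf 1$ and $s_\ell=\sigma\mathbf 1$.

Fix $r$ and a leaf label $v$. Let $\alpha$ be the restriction of $s_{r-1}/\sqrt a$ to the neighbors of $v$ in $A_r$. Let $\alpha'$ be the restriction of $s_r/\sqrt a$ to its neighbors in $A_r'$. Given the signs, and independently over $(r,v)$, the nonzero parts $(\beta_v,\beta_v')$ of column $v$ of $B_r$ and $B_r'$ are centered Gaussian with covariance
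$$\Gamma_0=\frac1b\begin{pmatrix}\mathrm{Id}&\alpha\alpha'^T\\\alpha'\alpha^T&\mathrm{Id}\end{pmatrix}.$$
In particular, $E_\Pi[B_rB_r'^T\mid s]=\operatorname{diag}(s_{r-1})\bar A_r\operatorname{diag}(s_r)$.

For a leaf $v$ of any random piece, let $y_v\in\mathbb R^n$ be its data. Let $x_v\in\mathbb R^{a\times n}$ be the data at its neighboring hubs, and put $m_v=x_vy_v$. Relative to standard Gaussian data, the likelihood is
$$\mathcal D(B)\exp\Big(t\sum_v\langle\beta_v,m_v\rangle\Big),\qquad\mathcal D(B)=\det(\mathrm{Id}-t\mathbf B)^{n/2},$$
where the sum runs over the leaves of all $2\ell$ pieces, and the determinant is taken over these pieces.

Let $\mathcal X$ be the event that $\|x_v\|^2\le18n$ for every leaf. Let $\mathbb Q$ have density proportional to
$$1_{\mathcal X}\exp\Big(t\sum_v\langle\beta_v,m_v\rangle\Big)$$
with respect to the product of $\Pi$ and the standard Gaussian law of the data. The determinant is deliberately left out. The next proof also shows that this density is integrable.

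**Lemma 5.** *Regard $m_v,m_v'$ as vectors in $\mathbb R^N$, and put $J_r=\frac{t^2}{ab}\sum_vm_vm_v'^T$, summed over the leaf labels of the $r$th pair of pieces. There is $C_0$, independent of $t$, such that*
$$\mathbb Q\big(\mathcal G\text{ and }\max_r\|J_r\|\le p^{-\epsilon/4}\big)\to1 .$$

*Proof.* We need two estimates. First, suppose that for each $v$ a matrix of norm at most $\kappa$ is supported on the product of the neighborhoods of $v$ in two pieces. The sum of these matrices has norm at most $Cb\kappa$, by Cauchy–Schwarz and the bound on hub degrees.

Second, let $(f_v,g_v)$ be independent centered Gaussian pairs supported on these neighborhoods, with covariances at most $\kappa\,\mathrm{Id}$. Then
$$E\Big\|\sum_v(f_vg_v^T-Ef_vg_v^T)\Big\|\le C\kappa\sqrt{ab}\,\log^2p.\tag{16}$$
Indeed, $\|E\|g_v\|^2f_vf_v^T\|\le3a\kappa^2$, so the variance parameter in the matrix Rosenthal inequality is at most $Cab\kappa^2$. The maximal summand has $L_2$ norm at most $C\kappa(a+\log p)$, and $a\le b$. The two pieces may coincide in both estimates.

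Under $\mathbb Q$, condition on the signs and on all hub data. The quadruples $(\beta_v,\beta_v',y_v,y_v')$ are then independent and centered Gaussian. Given $(\beta_v,\beta_v')$, we have $y_v=tx_v^T\beta_v+e_v$ and $y_v'=tx_v'^T\beta_v'+e_v'$, with independent standard normal errors.

Integrating out $y_v,y_v'$ shows that $(\beta_v,\beta_v')$ has covariance
$$\Gamma=\Gamma_0^{1/2}\big(\mathrm{Id}-t^2\Gamma_0^{1/2}G\Gamma_0^{1/2}\big)^{-1}\Gamma_0^{1/2},\qquad G=\operatorname{diag}(x_vx_v^T,\ x_v'x_v'^T).$$
Since $\|\Gamma_0\|=2/b$, $\|G\|\le18n$ and $n=o(b)$, the integral is finite and $\|\Gamma-\Gamma_0\|\le Cn/b^2$. The two estimates give
$$E\big\|B_rB_r'^T-\operatorname{diag}(s_{r-1})\bar A_r\operatorname{diag}(s_r)\big\|\le\frac{Cn}b+C\sqrt{\frac ab}\,\log^2p=o(1).$$
In the same way, $\|B_rB_r^T\|$ and $\|B_r'B_r'^T\|$ are at most $C+o_P(1)$. The intermediate signs cancel in the product defining $\Psi$, so (14) gives $\sigma\Psi\ge1-o_P(1)$.

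Finally, $m_v=tx_vx_v^T\beta_v+x_ve_v$ has covariance at most $Cn\,\mathrm{Id}$. Its cross-covariance with $m_v'$ has norm at most $Cn^2/b$. Therefore
$$E\|J_r\|\le\frac{Cn^2}{ab}+\frac{Cn\log^2p}{\sqrt{ab}}\le Cp^{-3\epsilon/8}\log^2p .$$
All these bounds are uniform in the conditioning variables. Markov's inequality completes the proof. ∎

### C.4. Decay of information along the chain

Under $\mathbb Q$, condition instead on all the data, and integrate out the $\beta_v,\beta_v'$. The Gaussian moment generating function shows that the conditional law of the signs is proportional to
$$\exp\Big(\sum_{r=1}^\ell s_{r-1}^TJ_rs_r\Big).\tag{17}$$

The next lemma combines the Gaussian representation used by Bauerschmidt and Bodineau [3] with a block comparison in the spirit of Otto and Reznikoff [16].

**Lemma 6.** *Suppose $\|J_r\|\le\eta\le1/8$ for all $r$. Let $F(y,z)$ be the logarithm of the sum of (17) over $s_1,\dots,s_{\ell-1}$, with $s_0=y\mathbf 1$ and $s_\ell=z\mathbf 1$. Then $|F(1,1)-F(1,-1)|\le N(4\eta)^\ell$.*

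*Proof.* Factor the positive semidefinite matrix
$$\begin{pmatrix}\eta\,\mathrm{Id}&J_r\\J_r^T&\eta\,\mathrm{Id}\end{pmatrix}=\begin{pmatrix}U_r\\V_r\end{pmatrix}\begin{pmatrix}U_r\\V_r\end{pmatrix}^T,\qquad\|U_r\|=\|V_r\|=\sqrt\eta .$$
Introduce a standard Gaussian vector $\phi_r$ for each $r$, and sum over the signs. This gives
$$F(y,z)=\text{const}-\tfrac{\eta N}2(y^2+z^2)+\log\int e^{-\Phi_{y,z}(\phi)}\,d\phi,$$
$$\Phi_{y,z}=\tfrac12\sum_r\|\phi_r\|^2-y\mathbf 1^TU_1\phi_1-z\mathbf 1^TV_\ell\phi_\ell-\sum_{r<\ell}\sum_{h=1}^N\log\cosh\big((V_r\phi_r+U_{r+1}\phi_{r+1})_h\big).$$
The Hessian of $\Phi_{y,z}$ is at least $(1-4\eta)\mathrm{Id}$. Its Langevin diffusion therefore converges in law and in mean to the density proportional to $e^{-\Phi_{y,z}}$.

Run the diffusions for $z=1$ and $z=-1$ from the same point, with the same Brownian motion. Let $D_r$ be the supremum, over any finite time interval, of the distance between their $r$th blocks. Since $\tanh$ is 1-Lipschitz,
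$$D_r\le\eta(D_{r-1}+2D_r+D_{r+1})+2\sqrt{\eta N}\,1\{r=\ell\},\qquad D_0=D_{\ell+1}=0 .$$
Put $D_r^*=\max_{q\le r}D_q$. Then $D_\ell^*\le4\sqrt{\eta N}$, and $D_r^*\le4\eta D_{r+1}^*$ for $r<\ell$. The two stationary means of $\phi_1$ thus differ by at most $4(4\eta)^{\ell-1}\sqrt{\eta N}$.

Since $\partial_yF=-\eta Ny+\mathbf 1^TU_1E\phi_1$, we obtain
$$|\partial_yF(y,1)-\partial_yF(y,-1)|\le N(4\eta)^\ell .$$
Integrate over $y\in[-1,1]$, and use $F(-y,-z)=F(y,z)$. ∎

With $\eta=p^{-\epsilon/4}$, we have $N(4\eta)^\ell\le4^\ell/p$. By Lemmas 5 and 6, every rule for guessing $\sigma$ from the data fails with $\mathbb Q$-probability at least $1/2-o(1)$.

### C.5. Return to the Gaussian model

Fix $C_0$ from Lemma 5, and then $t$ as in (15). Give the parameters the prior distribution proportional to $1_{\mathcal G}\mathcal D(B)^{-1}\,d\Pi$. It is proper because $\mathcal D$ is bounded below on $\mathcal G$. Let $\mathbb P$ be the joint law of the parameters and of $n$ observations from the corresponding Gaussian model.

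The determinant in the prior cancels the determinant in the likelihood. Hence
$$\mathbb P(\,\cdot\mid\mathcal X)=\mathbb Q(\,\cdot\mid\mathcal G).$$
On $\mathcal G$, and for small $t$, the covariance of the hubs is at most $2\,\mathrm{Id}$. Since $a\le n$, the Gaussian matrix bound gives $\mathbb P(\mathcal X^c)\le2pe^{-n/2}=o(1)$. Lemma 5 gives $\mathbb Q(\mathcal G^c)=o(1)$. Thus $\mathbb P$ and $\mathbb Q$ are $o(1)$ apart in total variation, and every guess of $\sigma$ fails with $\mathbb P$-probability at least $1/2-o(1)$.

By (15), an estimate of $\rho_{ij\cdot T}$ with error at most $t^{k_*}/10$ has sign $\sigma$. Choose $\theta_0\le t^{k_*}/10$, and small enough for the case treated in Appendix B. All the $o(1)$ terms are uniform in $H$ and $n$, so Theorem 2 follows. ∎
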